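\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hhat}{\widehat{\mathcal{H}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\title{A Characterization of the Communication Complexity\\ of Distributed PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a polynomial and for every concept class, the number of
bits needed to PAC-learn from distributed data in the model of Balcan, Blum,
Fine and Mansour. Two parameters govern the answer: the representation
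dimension $R$, which is also the sample complexity of pure differentially
private learning, and the dual VC-dimension $d^*$. Two players and a center
with shared randomness need $\Omega(R+\sqrt{d^*})$ bits, even for non-proper
learning from noise-free data. Conversely, $R+\sqrt{Rd^*}$ bits suffice up to
a factor polynomial in the mistake bound, which is itself $O(R)$. The upper
bound depends neither on the length of an example nor on the size of the
class, and the protocol never sends an example. In particular, learning one
relevant variable out of $n$ takes $\tilde\Theta(\sqrt n)$ bits,
exponentially more than it takes to write down the target.
\end{abstract}

\section{Introduction}

One laboratory holds records of patients with a disease, and another holds
records of healthy controls. Each record lists $n$ binary markers, and one
unknown marker predicts the disease perfectly. How many bits must the
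laboratories exchange before someone listening to them can classify new
records well? Naming the marker takes $\log n$ bits, and sending one record
takes $n$. We show that the answer is about $\sqrt n$, and that this is one
case of a formula that applies to every concept class.

Balcan, Blum, Fine and Mansour \cite{BBFM} proposed treating communication
as a basic resource in PAC learning. They showed that the logarithm of the
covering number is a lower bound in bits, and that $O(d\log(1/\epsilon))$
examples are essentially enough for a class of VC-dimension $d$. They also
pointed out the gap between their general upper and lower bounds, which is
the length of an example. That length can be arbitrarily large compared with
$d$. The gap leaves three basic questions.
\begin{enumerate}
\item Which parameters of a class determine its communication cost, as the
VC-dimension determines its sample cost?
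\item If hypotheses have short descriptions, can the players always learn
with a short conversation?
\item When examples are very long, what should the players send in their
place?
\end{enumerate}
We answer all three.

\subsection{Our Contributions}

Let $\CC(\HH)$ be the number of bits that two players and a center need to
learn $\HH$ to constant error, with no restriction on the form of the
hypothesis. Let $R$, $d^*$ and $L$ be the representation dimension, the dual
VC-dimension and the optimal mistake bound of $\HH$. These are defined in
Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
For every class $\HH$,
\[
\Omega\bigl(R+\sqrt{d^*}\bigr)\;\le\;\CC(\HH)\;\le\;
O\Bigl(L^{18}\bigl(R+\sqrt{Rd^*}\bigr)\Bigr).
\]
\end{theorem}

It is known that $L=O(R)$ \cite{FX}. So $\CC(\HH)$ is polynomially
equivalent to $R+d^*$, and it equals $\sqrt{d^*}$ up to a factor polynomial
in $R$. Both bounds hold class by class, with absolute constants. For $k$
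players and error $\epsilon$, the upper bound grows by a factor
$O(k^2\log(k/\epsilon))$.

The term $R$ is the cost of stating a good hypothesis once it is known. The
term $\sqrt{d^*}$ is the cost of finding one, and it can be exponential in
$\log|\HH|$. The answer to the second question is therefore no. The same
lower bound separates two players from three exponentially when there is no
center.

Most of our work goes into the upper bound, which says that there is no third
obstacle. In the protocol, one player tries to describe her distribution to
the other by naming functions on which their common estimate is wrong. We
arrange that there are only $2^{O(L\log 2L)}$ candidates at any moment,
however large the class is. If the two distributions look alike, the listener
has nearly the same candidates and can follow the description very cheaply.
If he cannot, the players have found a way to tell the distributions apart,
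and boosting turns this into a good hypothesis.

Our results concern total communication in the realizable case. The protocol
uses few samples, but we make no claim about its running time. We have not
optimized the number of rounds, the power of $L$, or the dependence on $k$.

\subsection{Related Work}

The boosting upper bound is due to \cite{BBFM} and, independently for linear
separators, to Daum\'e et al.\ \cite{DPSV}. Kane et al.\ \cite{KLMY}
characterize proper and non-proper learnability when an example costs one
unit to send, a convention that sets aside the gap studied here. Braverman et
al.\ \cite{BKMS} give nearly tight bounds in bits for halfspaces over a
worst-case finite domain, when every input point must be classified
correctly. Chen, Papadimitriou and Peng \cite{CPP} prove lower bounds for
non-proper learning of particular classes in one pass, and they stress the
role of a third party who must use the hypothesis. Acharya et al.\
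\cite{ADFS} study communication sublinear in the dimension for linear models
when all machines sample from one distribution. We know of no earlier
characterization of the cost in bits for general classes.

The representation dimension was introduced by Beimel, Nissim and Stemmer
\cite{BNS} and related to one-way communication by Feldman and Xiao
\cite{FX}. The dual VC-dimension controls the cost of compressing an example
against a fixed distribution over hypotheses \cite{KNR,HJLOS}. Its square
root appears in private query release with public data \cite{BCMNUW}.

Bousquet, Livni and Moran \cite{BLM} describe a distribution by repeated
corrections, in a number of steps governed by the mistake bound of the
\emph{dual} class. That quantity can be exponential in $R+d^*$ (see
Section~\ref{sec:classes}), so we need a different procedure. Ours uses
majority limits of hypotheses, an idea from the stable regularity lemma of
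Malliaris and Shelah \cite{MS}; such limits are iterated in \cite{MMM}.
Related decompositions and ranks underlie private learners for classes of
finite mistake bound \cite{GGKM,Lyu,MY}. We also borrow the sampling of
violated constraints from Clarkson \cite{Clarkson} and a standard inequality
for $\ell_1$ minimization \cite{CRT}. Our lower bound builds on the
information-complexity analysis of $\ell_\infty$ estimation by Bar-Yossef et
al.\ \cite{BJKS}.

\section{Model and Objectives}\label{sec:model}

We use the center version of the model of \cite{BBFM}. The instance space $X$
is a finite set of any size, and $\HH\subseteq\{\pm1\}^X$ has at least two
members. Player $i\in\{1,\dots,k\}$ draws examples from a distribution $D_i$,
labeled by an unknown $f\in\HH$. With probability at least $1-\delta$, the
center must output a function $X\to\{\pm1\}$ of error at most $\epsilon$ on
$\frac1k\sum_iD_i$. For a distribution $P$ and a function $g$, we write $P(g)$
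for $\E_{x\sim P}[g(x)]$.

\subsection*{Communication Complexity}

All parties have shared randomness and see every message. (Relaying messages
through the center changes our bounds by a constant factor, since each of our
messages concerns only two players.) A function is \emph{public} if it is
determined by the transcript and the shared randomness. The output must be
public. We count bits in the worst case, and $\CC(\HH)$ is the least cost for
$k=2$ and $\epsilon=\delta=1/8$. When two players talk, we call them Alice
and Bob.

We write $\Hel(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ for the Hellinger distance.
It satisfies $\Hel^2(\mu,\nu)\le\|\mu-\nu\|_1\le2\Hel(\mu,\nu)$. We will use
the following compression theorem.

\begin{theorem}[Braverman and Rao \cite{BR}]\label{thm:BR}
Suppose Alice knows a distribution $\mu$ and Bob knows a distribution $\nu$
on the same finite set, and let $0<\xi\le1/2$. Using shared randomness and
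$O(\KL(\mu\|\nu)+\log(1/\xi))$ bits in expectation, Alice can draw an element
with distribution exactly $\mu$ so that Bob obtains the same element with
probability at least $1-\xi$.
\end{theorem}

\subsection*{Dimensions}

The \emph{representation dimension} $R$ is the least integer for which there
is a random list of $2^R$ functions $X\to\{\pm1\}$ with the following
property. For each $f\in\HH$ there is a randomized rule that selects a member
$g$ of the list so that $\Pr[g(x)\ne f(x)]\le1/4$ for every $x$. The
probability is over both the list and the rule. Clearly
$1\le R\le\lceil\log_2|\HH|\rceil$. Up to constant factors, $R$ is the number
of examples needed to learn $\HH$ with pure differential privacy
\cite{BNS,FX}.

The \emph{dual VC-dimension} $d^*$ is the largest $t$ for which there are
$h_1,\dots,h_t\in\HH$ such that $(h_1(x),\dots,h_t(x))$ takes all $2^t$
values. We replace $d^*$ by $1$ if it is $0$.

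The \emph{mistake bound} $L$ is the Littlestone dimension \cite{Littlestone}.
It is the largest depth of a complete binary tree, with nodes labeled by
points of $X$ and branches by labels, in which every path is consistent with
a member of $\HH$. We have $L=O(R)$ \cite{FX}. Since $L$ is at least the
VC-dimension, we also have $d^*<2^{L+1}$ \cite{Assouad}.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Every class satisfies $\CC(\HH)\ge R$ and $\CC(\HH)=\Omega(\sqrt{d^*})$,
however many samples the players draw.
\end{theorem}

\begin{proof}
Fix a protocol of cost $C$ with shared randomness $\omega$. Given $\omega$,
it has at most $2^C$ possible outputs; take these as the random list. Fix
$f\in\HH$. For any distribution $D$, running the protocol with $D_1=D_2=D$
gives a selection rule of expected error at most $1/4$ under $D$. By the
minimax theorem, a single rule has error probability at most $1/4$ at every
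point. Hence $C\ge R\ge1$.

For the second bound let $n=d^*$. Choose $h_1,\dots,h_n\in\HH$ and a copy of
$\{\pm1\}^n$ inside $X$ on which $h_i(x)=x_i$. Let $m\ge3$ be odd. For
$a\in\{0,\dots,m\}^n$, let $P_a$ be the product distribution with
\[
\Pr[x_i=1]=\sin^2\Bigl(\frac{\pi a_i}{2m}\Bigr).
\]
Give Alice $P_a$ with every label positive, and give Bob $P_b$ with every
label negative. Run the protocol, extending each player's strategy
arbitrarily where it is undefined, and let $g$ be the output. Then let Alice
announce $g(x)$ for a fresh $x\sim P_a$, and let Bob announce $g(x')$ for a
fresh $x'\sim P_b$. The extended transcript $\Pi$ has at most $C+2$ bits and
determines $Z=g(x)-g(x')$.

If $(a_i,b_i)=(m,0)$ for some $i$, the labels agree with $h_i$. The expected
error is then at most $1/4$, so
\begin{equation}\label{eq:planted}
\E[Z]\ge2-4\cdot\tfrac14=1 .
\end{equation}
We compare this with the \emph{null} distribution, in which the pairs
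$(a_i,b_i)$ are independent and uniform among the $2m$ pairs with
$|a_i-b_i|=1$.

\medskip\noindent
\emph{Step 1: under the null distribution, the output is a poor classifier.}
We claim that
\begin{equation}\label{eq:null}
\E\,|P_a(g)-P_b(g)|=O(\sqrt C/m).
\end{equation}
Condition on $\omega$ and on all the unordered pairs $\{a_i,b_i\}$. Then
$\sigma=a-b$ is uniform in $\{\pm1\}^n$. Let $U$ be whichever of $g,-g$
satisfies $P_a(U)\ge P_b(U)$. It takes at most $2^{C+1}$ values.

Each $x_i$ is obtained from $\sigma_i$ through an independent channel, whose
two output distributions $K_+,K_-$ satisfy $\Hel(K_+,K_-)\le\pi/(2m)$. Suppose
the input has mean $\beta$ in place of $0$. Its divergence from the uniform
input is at least $\beta^2/2$ nats. Bounding $\KL$ by $\chi^2$, the divergence
between the corresponding outputs is at most
\[
\beta^2\sum_y\frac{(K_+(y)-K_-(y))^2}{2(K_+(y)+K_-(y))}
\le\beta^2\,\Hel^2(K_+,K_-).
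\]
Thus $I(W;x_i)\le(5/m^2)\,I(W;\sigma_i)$ for every Markov chain
$W\to\sigma_i\to x_i$. The usual tensorization argument \cite{PW} gives
\[
I(U;x)=\sum_iI(U,x_{<i};x_i)\le\sum_iI(U,\sigma_{<i};x_i)
\le\frac5{m^2}\sum_iI(U,\sigma_{<i};\sigma_i)=\frac5{m^2}I(U;\sigma),
\]
which is $O(C/m^2)$. The same holds for $x'$, and $x$ and $x'$ have the same
marginal distribution. Let $\tilde x$ be drawn from that marginal
independently of $U$. By Pinsker's inequality, both $\E[U(x)]$ and
$\E[U(x')]$ are within $O(\sqrt C/m)$ of $\E[U(\tilde x)]$. This proves
\eqref{eq:null}.

\medskip\noindent
\emph{Step 2: the protocol does not notice a planted coordinate.}
Under the null distribution, let $Y_i$ consist of a uniformly chosen player
together with that player's $i$th coordinate. Given $Y$, the coordinates are
independent, so in bits
\[
\sum_iI(a_i,b_i;\Pi\mid Y,\omega)\le I(a,b;\Pi\mid Y,\omega)\le C+2 .
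\]
Fix an $i$ whose term is at most $(C+2)/n$. Let $\Lambda_{u,v}$ be the
distribution of $(\omega,Y_{-i},\Pi)$ when $(a_i,b_i)$ is set to $(u,v)$ and
the other coordinates follow the null distribution. The $m$ null pairs with
$a_i$ odd form a path
\[
(1,0),\ (1,2),\ (3,2),\ (3,4),\ \dots,\ (m,m-1).
\]
Two consecutive pairs are the two equally likely values of $(a_i,b_i)$ given
some value of $Y_i$. These values of $Y_i$ are distinct, and each has
probability $1/(2m)$. The information that a sample carries about a fair
choice between two distributions is at least half their squared Hellinger
distance \cite{BJKS}. So the squared distances between consecutive
$\Lambda$'s sum to at most $4m(C+2)/n$. By Cauchy--Schwarz, any two
$\Lambda$'s on the path are within distance $\zeta=2m\sqrt{(C+2)/n}$.

Given $Y_{-i}$, the players can draw their other coordinates privately.
Therefore $\Lambda_{u,v}(y)$ factors as $\lambda_u(y)\lambda'_v(y)$. Applying
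the AM--GM inequality to $\lambda'_0(y)$ and $\lambda'_{m-1}(y)$ gives, as in
\cite{BJKS},
\[
\Hel^2(\Lambda_{m,0},\Lambda_{1,0})+\Hel^2(\Lambda_{m,m-1},\Lambda_{1,m-1})
\le2\,\Hel^2(\Lambda_{1,0},\Lambda_{m,m-1}).
\]
So $\Lambda_{m,0}$ is within $3\zeta$ of every $\Lambda$ on the path. Since
$|Z|\le2$, inequality \eqref{eq:planted} implies that
$\E[Z\mid a_i\text{ odd}]\ge1-12\zeta$ under the null distribution. The event
that $a_i$ is odd has probability $1/2$, so \eqref{eq:null} bounds the same
quantity by $O(\sqrt C/m)$. Hence
\[
1\le O\bigl(\sqrt C/m+m\sqrt{C/n}\bigr).
\]
Taking $m=\Theta(n^{1/4})$ gives $C=\Omega(\sqrt n)$.
\end{proof}

\section{Describing a distribution}\label{sec:describe}

We now turn to the upper bound. This section gives a procedure that builds an
estimate $z(h)$ of $P(h)$ for all $h\in\HH$, while correcting only a bounded
list of functions at each step. The next section implements it with little
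communication.

We fix the parameters
\[
\rho=2^{-q},\qquad N_0=2^{qL},\qquad T=(L+1)(qL+1),\qquad \eta=\frac1{12T},
\]
where $q$ is the least positive integer with $2^q\ge24\,T(T+1)$. Then
$q=O(\log2L)$ and $T=O(L^2\log 2L)$. Moreover $2\rho(T+1)\le\eta$ and
$(L+1)\rho\le1/8$.

\subsection{Levels of limits}

\begin{defn}
A function $s:X\to\{\pm1\}$ is a \emph{limit} of a set $\FF$ of functions if
$|\FF|\ge2$ and, at each $x\in X$, at most $\rho|\FF|$ members of $\FF$ differ
from $s$. Let $\HH_0=\HH$, let $\HH_{r+1}$ be the set of limits of subsets of
$\HH_r$, and let $\Hhat=\HH_0\cup\dots\cup\HH_L$.
\end{defn}

For instance, the all-negative function is a limit of any large set of point
functions.

\begin{lemma}\label{lem:levels}
(a) $\HH_{L+1}$ is empty.
(b) Any set of more than $N_0$ members of $\HH_r$ contains a subset that has
a limit.
(c) For each $s\in\Hhat$ there is a random $h\in\HH$ with
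$\Pr[h(x)\ne s(x)]\le1/8$ for every $x$.
(d) The dual VC-dimension of $\Hhat$ is $O(d^*)$.
\end{lemma}

\begin{proof}
(a) We show by induction on $r$ that if $s\in\HH_r$, $Y\subseteq X$ and
$|Y|+r\le L+1$, then the members of $\HH$ that agree with $s$ on $Y$ form a
nonempty class of mistake bound at least $r$. Taking $r=L+1$ and
$Y=\emptyset$ then proves (a).

The case $r=0$ is clear. Let $s$ be a limit of $\FF\subseteq\HH_{r-1}$. Some
member of $\FF$ differs from $s$, so $\rho|\FF|\ge1$. The number of members
that equal $s$ or differ from it somewhere on $Y$ is thus at most
$(|Y|+1)\rho|\FF|<|\FF|$. Choose $s'\in\FF$ that agrees with $s$ on $Y$ and
differs from it at some point $x$. By the same count, some $s''\in\FF$ agrees
with $s$ on $Y\cup\{x\}$. Apply the induction hypothesis to $s'$ and $s''$ on
$Y\cup\{x\}$. Both labels of $x$ leave mistake bound at least $r-1$, as
required.

(b) On any $L+1$ points, a limit of $\FF$ agrees with some member of $\FF$. By
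induction, each member of $\HH_r$ agrees on those points with a member of
$\HH$. So $\HH_r$ has mistake bound at most $L$. Start from the given set.
While some point receives each label from more than a $\rho$ fraction of the
current set, restrict to a label that lowers the mistake bound. This happens
at most $L$ times. The final set has more than $\rho^LN_0=1$ members, and its
majority vote is a limit of it.

(c) Replace $s$ by a uniform member of a set of which it is a limit, and
repeat until level $0$ is reached. The value at $x$ changes with probability
at most $L\rho$.

(d) Suppose $s_1,\dots,s_t\in\Hhat$ take all $2^t$ patterns. Draw $h_i$ for
$s_i$ as in (c), and draw uniform signs $\sigma_i$. Using the point with
pattern $\sigma$, we get $\E\max_x\sum_i\sigma_ih_i(x)\ge3t/4$. For fixed
$h_1,\dots,h_t\in\HH$, the Rademacher bound for VC classes \cite{BM} says that
this expectation is $O(\sqrt{d^*t})$. So $t=O(d^*)$.
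\end{proof}

\subsection{The procedure}

Fix a distribution $P$. The procedure keeps an estimate $z:\Hhat\to\mathbb R$,
a level $r$, a tolerance $\theta$ and a bound $N$. For the current $z$ and
$r$, put
\[
V(t)=\{h\in\HH_r:\ |P(h)-z(h)|>t\}.
\]
A \emph{report} is a list of pairs $(h,a)\in\HH_r\times\mathbb R$. A
distribution $P'$ \emph{fits} the report if $|P'(h)-a|\le\eta/32$ for each of
its pairs. The report is \emph{good} if $P$ fits it and every $P'$ that fits
it satisfies
\begin{equation}\label{eq:good}
\sum_{h\in V(\theta+\eta)}|P(h)-P'(h)|\le\eta N/4 .
\end{equation}
Start with $z=0$ and $\theta=0$. For $r=L,L-1,\dots,0$, increase $\theta$ by
$\eta$, set $N=N_0$, and run the following \emph{stage} $qL+1$ times.
\begin{enumerate}
\item Receive a report.
\item Let $\cut(t)=\mathrm{sign}(t)\max(|t|-\theta-\eta,0)$. Among the
distributions that fit the report, let $P'$ minimize
$\sum_{h\in\HH_r}|\cut(P'(h)-z(h))|$, with ties broken by a fixed rule.
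\item Add $\cut(P'(h)-z(h))$ to $z(h)$ for every $h\in\Hhat$. Increase
$\theta$ by $2\eta$ and halve $N$.
\end{enumerate}
There are $T$ stages in all. The procedure uses $P$ only through the reports.

\begin{lemma}\label{lem:describe}
As long as all earlier reports are good, $|V(\theta)|\le N$ at the start of
each stage. If all $T$ reports are good, then at the end
$|P(h)-z(h)|\le1/4$ for every $h\in\HH$.
\end{lemma}

\begin{proof}
We first show that a stage with a good report ends with $|V(\theta)|\le N$.
Let $v=\cut(P-z)$ and $v'=\cut(P'-z)$, as vectors indexed by $\HH_r$. The
support of $v$ is $V=V(\theta+\eta)$. Since $P$ fits the report,
$\|v'\|_1\le\|v\|_1$. The $\ell_1$ mass of $v'$ outside $V$ is therefore at
most $\|v\|_1-\|v'_V\|_1\le\|(v-v')_V\|_1$. As $\cut$ is $1$-Lipschitz,
\eqref{eq:good} gives
\[
\|v-v'\|_1\le2\|(v-v')_V\|_1\le\eta N/2 .
\]
The new error at $h$ is at most $\theta+\eta+|v(h)-v'(h)|$. It exceeds
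$\theta+2\eta$ for at most $N/2$ members of $\HH_r$, as claimed. In
particular, a level ends with $N=1/2$, and so with error at most $\theta$ on
the whole level.

Next we check the bound at the start of level $r$. Step 3 replaces $z(h)$ by
the median of $z(h)$, $P'(h)-\theta-\eta$ and $P'(h)+\theta+\eta$. By
induction, $|z(h)-z(s)|\le\sum_{P'}|P'(h)-P'(s)|$ for all $h,s\in\Hhat$, where
the sum is over the at most $T$ distributions used so far. If $s$ is a limit
of $\FF$, then for any distribution $P'$ the average of $|P'(h)-P'(s)|$ over
$h\in\FF$ is at most $2\rho$. Writing $e=|P-z|$, we obtain
\[
\frac1{|\FF|}\sum_{h\in\FF}|e(h)-e(s)|\le2\rho(T+1)\le\eta .
\]
Suppose more than $N_0$ members of $\HH_r$ had $e(h)>\theta$. By
Lemma~\ref{lem:levels}(b), some $s\in\HH_{r+1}$ would have $e(s)>\theta-\eta$.
For $r=L$ this contradicts Lemma~\ref{lem:levels}(a). For $r<L$ it contradicts
the guarantee at the end of level $r+1$.

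Finally, the last value of $\theta$ is $(L+1)\eta+2T\eta\le3T\eta=1/4$.
\end{proof}

Good reports can be produced by sampling. The sample size is where the dual
VC-dimension enters.

\begin{lemma}\label{lem:sample}
There is an $m=O((d^*+\log T)/\eta^2)$ with the following property. Suppose
$|V(\theta)|\le N$. Make at least $m$ independent draws, each equal to any
given member of $V(\theta+\eta)$ with probability $1/(200N)$, and to a blank
symbol $\bot$ otherwise. With probability at least $1-1/(100T)$, every report
that $P$ fits and that mentions all the functions drawn is good.
\end{lemma}

\begin{proof}
For each distribution $P'$ let $\psi_{P'}(h)=\max(|P(h)-P'(h)|-\eta/16,\,0)$,
and let $\psi_{P'}(\bot)=0$. By Lemma~\ref{lem:levels}(d), the maps
$h\mapsto h(x)$, for $x\in X$, have Rademacher complexity $O(\sqrt{d^*/m})$ on
$m$ draws. The bound is preserved by convex combinations and by composition
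with $1$-Lipschitz functions, so it holds for the family $\{\psi_{P'}\}$. By
uniform convergence \cite{BM}, with the stated probability the mean of every
$\psi_{P'}$ exceeds its empirical mean by at most $\eta/1600$. If $P$ and $P'$
both fit the report, the empirical mean is zero. The sum in \eqref{eq:good} is
then at most $N\eta/16+200N\eta/1600\le\eta N/4$.
\end{proof}

\section{Weak learning without sending examples}\label{sec:weak}

Let $\kappa=\eta/128$.

\begin{theorem}\label{thm:weak}
Suppose Alice knows a distribution $P$, Bob knows a distribution $Q$, and
$P(f)-Q(f)\ge1$ for some $f\in\HH$. There is a protocol that either reports
failure or outputs a public function $F:X\to[-1,1]$ with
$P(F)-Q(F)\ge\kappa^2$. It reports failure with probability at most $1/2$,
and it uses $O\bigl(T^4L\log^2(2L)\,(R+\sqrt{Rd^*})\bigr)$ bits.
\end{theorem}

Alice will describe $P$ to Bob by the procedure of
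Section~\ref{sec:describe}. Sending a short hash of each function in her
reports would already give a cost polynomial in $R$ and $d^*$. To reach
$\sqrt{d^*}$, she compresses the reports against what Bob would have said
about $Q$. Between blocks of a report, the players take a gradient step on a
public function $F$. A block is expensive to send only when that step makes
good progress, and the total progress is bounded.

\begin{proof}
Take $m$ from Lemma~\ref{lem:sample}, and set
\[
J=\bigl\lceil\sqrt{d^*/R}\,\bigr\rceil,\qquad \ell=\lceil m/J\rceil,\qquad
\xi=\frac{\kappa^2}{100\,TJ},\qquad K=100\,T\,(101N_0)^2 .
\]
Since $d^*<2^{L+1}$, we have $\log(1/\xi)=O(L)$ and $\log K=O(L\log 2L)$.

\medskip\noindent
\emph{Basic operations.}
The players keep a public function $F:X\to[-1,1]$, initially zero. Define
\[
P_F(h)=P((1-F)h),\qquad Q_F(h)=Q((1+F)h),\qquad \Delta(h)=P_F(h)-Q_F(h).
\]
Each of the following operations costs $O(RL)$ bits.
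\begin{description}
\item[Broadcast.] A player who knows $h\in\Hhat$ creates a public function
$g:X\to\{\pm1\}$ with $\Pr[g(x)\ne h(x)]\le\xi$ for every $x$. To do so, the
player draws a member of $\HH$ as in Lemma~\ref{lem:levels}(c) and sends its
$R$-bit representation. The result is correct at each point with probability
at least $5/8$. Let $g$ be the majority of $O(\log(1/\xi))$ independent
repetitions.

\item[Check.] Given a public function $G:X\to[-1,1]$, the players announce
$P(G)$ and $Q(G)$ to within $\kappa^2/4$. If the announced difference is at
least $3\kappa^2/2$, they stop and output $G$. Thus they stop only if
$P(G)-Q(G)\ge\kappa^2$, and they continue only if $P(G)-Q(G)<2\kappa^2$.

\item[Finish.] A player broadcasts some $h$ as $g$. The players check $g$ and
$-g$, and report failure if neither is output. Call $h$ a \emph{witness} if
$|P(h)-Q(h)|\ge\eta/4$. Replacing $h$ by $g$ changes $P(h)-Q(h)$ by at most
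$4\xi$ in expectation. By Markov's inequality, finishing with a witness
succeeds with probability at least $0.99$.

\item[Test.] A player broadcasts some $h$ as $g$. The players announce
$P_F(g)$ and $Q_F(g)$ to within $\xi/4$. They shrink the announced difference
toward zero by $\xi/2$, stopping at zero. This gives a number $\alpha$ between
$0$ and $\Delta(g)$ with $|\alpha-\Delta(g)|\le\xi$. They replace $F$ by
$F+\alpha g/2$, clipped to $[-1,1]$, and check the new $F$.
\end{description}

We need two facts about tests. Consider the potential
\[
\Phi=P\bigl((1-F)^2\bigr)+Q\bigl((1+F)^2\bigr)
=2-2\bigl(P(F)-Q(F)\bigr)+P(F^2)+Q(F^2).
\]
It starts at $2$ and is nonnegative. Adding $\alpha g/2$ to $F$ changes it by
$-\alpha\Delta(g)+\alpha^2/2\le-\alpha^2/2$, and clipping cannot increase it.
So $\Phi\le2$ throughout. While the protocol continues, this gives
$P(F^2)+Q(F^2)\le4\kappa^2$, and hence
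\begin{equation}\label{eq:drift}
|P_F(h)-P(h)|\le\eta/64,\qquad |Q_F(h)-Q(h)|\le\eta/64
\qquad\text{for all }h\in\Hhat .
\end{equation}
Also, the values $\alpha^2$ sum to at most $4$. In a test of $h$ we have
$\E|\alpha-\Delta(h)|\le9\xi$, and both numbers lie in $[-4,4]$. Therefore
$\Delta(h)^2\le\E[\alpha^2]+72\xi$. There will be at most $TJ$ tests, so
\begin{equation}\label{eq:budget}
\E\sum_{\text{tests}}\Delta(h)^2\le5 ,
\end{equation}
where each $\Delta(h)$ is evaluated just before the test of $h$.

\medskip\noindent
\emph{The distribution of a report entry.}
For $h\in\HH_r$ and a real number $u$, let $w_h(u)$ be $0$ if
$|u-z(h)|\le\theta+5\eta/8$, let it be $1$ if $|u-z(h)|\ge\theta+7\eta/8$, and
interpolate linearly in between. Put $\gamma=\eta/64$. For $a\in\gamma\mathbb Z$,
let $c_a(u)=\cos(\pi(u-a)/(2\gamma))$ if $|u-a|<\gamma$, and $c_a(u)=0$
otherwise. Then $\sum_ac_a(u)^2=1$, and the vector $(w_h(u)c_a(u))_a$ is an
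$O(1/\eta)$-Lipschitz function of $u$ in the Euclidean norm. Define
\[
\mu_P(h,a)=\frac{w_h(P_F(h))^2\;c_a(P_F(h))^2}{200N},
\]
and give the remaining probability to $\bot$. Define $\mu_Q$ in the same way
from $Q_F$. Only values $a\in[-2,2]$ occur.

\medskip\noindent
\emph{The protocol.}
Each player runs a copy of the procedure of Section~\ref{sec:describe}. In
every stage, they obtain the report as follows.
\begin{enumerate}
\item Alice forms the list $A=V(\theta)$, and Bob forms the list
\[
B=\{h\in\HH_r:\ |Q(h)-z(h)|>\theta+\eta/4\}.
\]
If $|B|>100N$, Bob finishes with a uniform member of $B$. Otherwise they take
a fresh shared random function $\varphi:\HH_r\to\{1,\dots,K\}$.

\item They repeat the following two steps $J$ times.
\begin{enumerate}
\item Let $\bar\mu_P$ and $\bar\mu_Q$ be the images of $\mu_P$ and $\mu_Q$
when $h$ is replaced by $\varphi(h)$. They are distributions on an alphabet
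$\Sigma$ of size $O(K/\eta)$. Let
$\nu=(1-\xi)\bar\mu_Q+\xi\cdot\mathrm{Uniform}(\Sigma)$. Alice draws a
\emph{block} of $\ell$ symbols and sends it by Theorem~\ref{thm:BR}, applied
to $\bar\mu_P^{\otimes\ell}$ and $\nu^{\otimes\ell}$.
\item A shared fair coin chooses $A$ or $B$. If that list is nonempty, its
owner tests a uniform member of it.
\end{enumerate}

\item Alice looks up each hash value in $A$, and Bob looks it up in $B$. If
Bob cannot find one, he says which, and Alice finishes with the corresponding
function. Otherwise the decoded pairs form the report.
\end{enumerate}
After the last stage, Bob finishes with any $h\in\HH$ such that
$|Q(h)-z(h)|\ge3/4$. A player who cannot carry out an instruction reports
failure.

\medskip\noindent
\emph{Correctness.}
Every output has passed a check, so we only need to bound the probability of
failure. Say that a \emph{mishap} occurs if $\varphi$ is not injective on
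$A\cup B$, if Bob receives a block incorrectly, or if a completed report is
not good. Until the first mishap the players hold the same $z$, and
$|A|\le N$ by Lemma~\ref{lem:describe}. By \eqref{eq:drift}, whatever the
current $F$ is, the following statements hold.
\begin{enumerate}
\item[(i)] Each pair $(h,a)$ in the support of $\mu_P$ has
$|P(h)-z(h)|>\theta+\eta/2$ and $|P(h)-a|\le\eta/32$.
\item[(ii)] Each $h\in V(\theta+\eta)$ has probability exactly $1/(200N)$
under $\mu_P$.
\item[(iii)] The functions in the supports of $\mu_P$ and $\mu_Q$ lie in $A$
and $B$ respectively. So in Step 2 both distributions are well defined and
give $\bot$ probability at least $1/2$.
\end{enumerate}
By (i), $P$ fits the report. By (ii), Alice's draws in a stage are
distributed as in Lemma~\ref{lem:sample} once functions outside
$V(\theta+\eta)$ are replaced by $\bot$. This is so even though $F$ changes
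between blocks. (If the stage is cut short, extend the draws independently.)
Summing over stages, each of the three kinds of mishap comes first with
probability at most $0.01$.

Suppose no mishap has occurred when a player finishes. In Step 1, every member
of $B\setminus A$ is a witness, so Bob picks one with probability at least
$0.99$. In Step 3, Alice's function lies outside $B$, so it is a witness by
(i). After the last stage, Lemma~\ref{lem:describe} gives $|P-z|\le1/4$ on
$\HH$. Then $|Q(f)-z(f)|\ge3/4$, so Bob has a function to choose, and any
choice is a witness. Altogether the protocol fails with probability at most
$0.05$.

\medskip\noindent
\emph{Communication.}
Consider a block begun before any mishap. By the Lipschitz bound and (iii),
\[
\sum_{h,a}\Bigl(\sqrt{\mu_P(h,a)}-\sqrt{\mu_Q(h,a)}\Bigr)^2
\le\frac{O(1)}{\eta^2N}\sum_{h\in A\cup B}\Delta(h)^2 .
\]
The symbol $\bot$ contributes no more than the left side does, because
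$t\mapsto\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$. Both lists have at
most $100N$ members, so
\[
\Hel^2(\mu_P,\mu_Q)\le O(\eta^{-2})\;\E[\Delta(h)^2].
\]
Here $h$ is the function tested right after the block, and a skipped test
counts as zero.

For $M\ge1$ and $0\le t\le M$ we have
$t\ln t-t+1\le O(1+\log M)(\sqrt t-1)^2$. Apply this to the ratio
$\bar\mu_P/\nu$, which is at most $|\Sigma|/\xi$. Hashing does not increase
the Hellinger distance, and $\Hel^2(\bar\mu_Q,\nu)\le2\xi$. We obtain
\[
\KL(\bar\mu_P\|\nu)\le O(L\log 2L)\,\Hel^2(\bar\mu_P,\nu)
\le O(L\log2L)\bigl(\eta^{-2}\,\E[\Delta(h)^2]+\xi\bigr).
\]
The block costs $O(\ell\,\KL(\bar\mu_P\|\nu)+L)$ bits in expectation. Sum over
the blocks using \eqref{eq:budget}, and add the cost of the other operations.
The expected communication up to the first mishap is
\[
O\bigl(\ell\,\eta^{-2}L\log 2L+TJRL\bigr).
\]
Now $\ell=O(T^2\log T\cdot\sqrt{Rd^*})$ and $JR\le R+\sqrt{Rd^*}$, so this is
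within the stated bound. Finally, let the players report failure once they
have sent ten times this many bits. By Markov's inequality, this adds at most
$0.1$ to the failure probability.
\end{proof}

\section{Boosting to error $\epsilon$ with $k$ players}\label{sec:boost}

The next theorem, together with Theorem~\ref{thm:lower}, proves
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Any class $\HH$ can be learned by $k$ players and a center, to error
$\epsilon$ with probability $1-\delta$, using
\[
C=O\Bigl(L^{18}\bigl(R+\sqrt{Rd^*}\bigr)
\bigl(k^2\log(k/\epsilon)+\log(1/\delta)\bigr)\Bigr)
\]
bits and $O((C+\log(k/\delta))/\epsilon)$ examples per player. Here
$\epsilon,\delta\le1/2$.
\end{theorem}

\begin{proof}
Each player $i$ draws a sample $S_i$. Put $\epsilon'=\epsilon/(2k)$. Consider
a player $i$ who has positive examples and a player $j$ who has negative
examples, possibly with $i=j$. Let $P$ be uniform on the positive examples of
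$S_i$, and let $Q$ be uniform on the negative examples of $S_j$. We build a
public classifier $g_{ij}$ with error at most $\epsilon'$ on each, reweighting
the two sides separately as in RankBoost \cite{FISS}.

Keep a public function $G$, initially zero, and let $Z^+=P(e^{-G})$ and
$Z^-=Q(e^{G})$. Apply Theorem~\ref{thm:weak} to the distributions
$Pe^{-G}/Z^+$ and $Qe^{G}/Z^-$, on which the target has means $1$ and $-1$.
When it returns a function $F$, add $\kappa^2F/2$ to $G$. By Hoeffding's
lemma, this multiplies $Z^+Z^-$ by at most
\[
\exp\bigl(-\kappa^4/2+\kappa^4/4\bigr)=\exp(-\kappa^4/4).
\]
After $O(\kappa^{-4}\log(1/\epsilon'))$ successful calls,
$Z^+Z^-\le\epsilon'^2/e$. Player $i$ then announces the largest integer $\tau$
with $e^\tau Z^+\le\epsilon'$, and $g_{ij}$ is positive exactly where
$G>\tau$. By Markov's inequality,
\[
\Pr_P[G\le\tau]\le e^\tau Z^+\le\epsilon',\qquad
\Pr_Q[G>\tau]\le e^{-\tau}Z^-\le eZ^+Z^-/\epsilon'\le\epsilon' .
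\]

The center outputs $\bigvee_i\bigwedge_jg_{ij}$. A positive example of player
$i$ is misclassified only if $g_{ij}$ errs on it for some $j$. A negative
example of player $j$ is misclassified only if $g_{ij}$ errs on it for some
$i$. So the output has error at most $\epsilon/2$ on every $S_i$.

In all we need $W=O(k^2T^4\log(k/\epsilon))$ successful calls. A budget of
$O(W+\log(1/\delta))$ attempts provides them with probability at least
$1-\delta/2$. Since $T^8L\log^2(2L)=O(L^{18})$, the cost is as stated, and it
does not depend on the sample sizes.

Given the shared randomness, the protocol has at most $2^C$ possible outputs.
A fixed function with error above $\epsilon$ on $D_i$ has error at most
$\epsilon/2$ on $S_i$ with probability at most $e^{-\epsilon|S_i|/8}$. A union
bound over the outputs and the players completes the proof.
\end{proof}

\section{Specific classes}\label{sec:classes}

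\emph{Example (few relevant variables):}
The class $\{x_1,\dots,x_n\}$ over $\{\pm1\}^n$ has $d^*=n$ and
$R=O(\log n)$, so its cost is $\tilde\Theta(\sqrt n)$. The same holds for
conjunctions, parities and decision lists of length at most
$s=\mathrm{polylog}(n)$. Each of these classes contains the single variables,
has $R=O(s\log n)$, and has $d^*\le\log_2|X|=n$. Thus a polylogarithmic number
of examples suffices for these classes, but a polylogarithmic number of bits
does not.

\medskip\noindent
\emph{Example (two players versus three):}
Single variables are learnable in the reliable-useful sense: keep all
variables consistent with $O((n/\epsilon)\log(n/\delta))$ examples, and predict
only when they agree. By the reliable-useful theorem of \cite{BBFM}, two
players \emph{without} a center can each obtain a good hypothesis with
$O(\log n)$ bits. Now add a third player whose distribution is concentrated on
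the all-ones point. This player has no information about the target and so
acts as a center. Theorem~\ref{thm:lower} shows that error $1/12$ now requires
$\Omega(\sqrt n)$ bits. It was noted in \cite{BBFM} that their two-player
method does not extend to a center or to a third player. We see that the loss
can be exponential for every method.

\medskip\noindent
\emph{Example (keywords):}
Let an example be a set of at most $t$ words from a vocabulary of at least $t$
words, and let the target test for the presence of one word. Then $d^*=t$.
Hashing the target word to $4t$ values shows that $R=O(\log t)$. The cost is
$\tilde\Theta(\sqrt t)$ for every vocabulary size.

\medskip\noindent
\emph{Example (taxonomies):}
Let $X$ be the set of leaves of a rooted tree of depth $t$, with any
branching, and let $\HH$ consist of the indicators of subtrees. Two subtrees
are nested or disjoint, so $d^*=1$. A node can be represented by its depth and
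a two-bit hash, so $R=O(\log t)$. The cost is at most $\mathrm{polylog}(t)$,
although the dual class has mistake bound $t$ already for the complete binary
tree.

\section{Privacy}

Theorem~\ref{thm:main} ties together the two resources studied in \cite{BBFM}.
Let $p(\HH)$ be the number of examples a single learner needs to learn $\HH$
with pure differential privacy, at constant accuracy, confidence and privacy.

\begin{theorem}
$\CC(\HH)$ and $p(\HH)+d^*$ are each bounded by a fixed polynomial in the
other. For classes of constant mistake bound, $\CC(\HH)=\Theta(p(\HH))$.
\end{theorem}

\begin{proof}
We have $p(\HH)=\Theta(R)$ and $L=O(R)$ \cite{BNS,FX}, so the first statement
follows from Theorem~\ref{thm:main}. If $L=O(1)$ then $d^*=O(1)$, and both
bounds of that theorem are $\Theta(R)$.
\end{proof}

Neither parameter can be dropped. Single variables have $p(\HH)=O(\log n)$ and
cost $\tilde\Theta(\sqrt n)$. Lines in the plane over a large prime field have
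$L=2$, and hence bounded $d^*$, but their representation dimension is
unbounded \cite{FX}.

\appendix
\section{Table of results}

All entries are for two players and a center, at constant error.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
{\bf Class} & {\bf Bits of communication}\\\hline
Any class, lower bound & $\Omega(R+\sqrt{d^*})$\\
Any class, upper bound & $O(L^{18}(R+\sqrt{Rd^*}))$\\\hline
Any class of constant mistake bound & $\Theta(R)$\\
Any class with $R\le\mathrm{polylog}(d^*)$ & $\tilde\Theta(\sqrt{d^*})$\\\hline
One relevant variable out of $n$ & $\tilde\Theta(\sqrt n)$\\
Conjunctions, parities, decision lists of length $\mathrm{polylog}(n)$
 & $\tilde\Theta(\sqrt n)$\\
One keyword, at most $t$ words per example & $\tilde\Theta(\sqrt t)$\\
Subtrees of a tree of depth $t$ & at most $\mathrm{polylog}(t)$\\\hline
\end{tabular}
\end{center}

\end{document}
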